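# Optimal Code Length for Hashing via Codewords

Claude

*Autonomous unpublished manuscript*

## Abstract

Codeword-based hashing gives each of $G$ classes a binary codeword and labels a sample by the codeword nearest to its hash code. We determine how many bits this requires in the worst case, when the bits are linear threshold functions and every two classes are linearly separable with a margin. Even if bits and codewords are jointly optimal, the answer is $(1+o(1))\binom G2$, one bit per pair of classes. The lower bound holds with an absolute constant margin in dimension $O(\log G)$, where $O(\log G)$ random bits already determine the class. It extends to every decoder that adds up bounded contributions of the bits: at length $(1-\epsilon)\binom G2$, the hinge loss is still $\Omega(\epsilon^2)$.

**Keywords:** Hash Function Learning, Codeword, Output Codes, Code Length

## 1 Introduction

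Supervised hashing seeks short binary codes from which the class of a sample can be read by comparing Hamming distances. Huang, Georgiopoulos and Anagnostopoulos [1] learn one codeword per class together with one support vector machine per bit, and they report good results with short codes. Class codewords also appear in deep hashing as hash centers [2]. Behind these methods lies a basic question: if the classes are easy to tell apart, does a short code exist at all?

Earlier work, mostly on output codes, falls into two groups. The first uses *predefined* codewords, such as error-correcting codes [3], the all-pairs scheme [4] and random codes of length $O(\log G)$ [5]. Daniely, Sabato and Shalev-Shwartz [6] showed that, in low dimension, short codes have error near $1/2$ when codewords are assigned to classes at random. That result does not cover codewords fitted to the data.

The second group uses *data-dependent* codewords. Crammer and Singer [7] introduced the code design problem and proved computational hardness results for discrete codes. Papageorgiou et al. [8] showed that $O(\log G)$ random hyperplanes suffice for Gaussian clusters. For general classes, parameter counting in the manner of [6] gives lower bounds that are roughly linear in $G$. In logarithmic dimension it cannot give much more, because a codebook of length $B$ has $BG$ free entries, while all the pairwise separators together have $O(G^2\log G)$ parameters. We know of no earlier bound of order $G^{1+\Omega(1)}$ at constant margin in logarithmic dimension.

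In this paper we show that, in the worst case, no learned code is asymptotically shorter than all-pairs. In our examples $O(\log G)$ bits retain all the information about the class. The exponential loss is therefore caused by decoding against one codeword per class.

Section 2 states the result and gives the matching upper bound. Section 3 constructs the hard classes, whose coordinates have magnitudes spread over many scales. Section 4 shows that a linear function can hardly read the signs of such coordinates, and that each bit can single out at most one pair of classes. Section 5 shows that the behavior of a decoder on all other pairs has a short description, so it cannot fit random boundaries.

## 2 Formulation

We write $[\cdot]$ for the Iverson bracket, $[u]_+\triangleq\max\{0,u\}$ and $\mathbb N_K\triangleq\{1,\dots,K\}$. A *$\gamma$-separated problem* consists of nonempty compact convex sets $K_1,\dots,K_G$ in the unit ball of $\mathbb R^n$, any two at distance at least $\gamma$.

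A *codeword hash* of length $B$ consists of a map $\mathbf H(x)=(\operatorname{sgn}(\langle w_b,x\rangle+\beta_b))_{b\in\mathbb N_B}$ and codewords $\boldsymbol\mu_g\in\{-1,1\}^B$. It outputs the class minimizing the Hamming distance $d(\mathbf H(x),\boldsymbol\mu_g)$, with ties going to the smaller index. For kernel machines as in [1], $x$ is the feature vector.

More generally, an *additive decoder* of length $B$ has scores

$$s_g(x)=\sum_{b\in\mathbb N_B}\phi_{g,b}(\langle w_b,x\rangle),$$

with arbitrary measurable $\phi_{g,b}:\mathbb R\to[-1,1]$. Its hinge loss on $(x,g)$ is $\max_{h\ne g}[1-s_g(x)+s_h(x)]_+$. A codeword hash is the case $s_g=-d(\mathbf H,\boldsymbol\mu_g)$. Ternary codes and loss-based decoding with a bounded loss [5] are also covered.

**Proposition 1.** *For every $\gamma$-separated problem:*

*(a) some codeword hash of length $\binom G2+G-1$ makes no errors;*

*(b) with probability at least $1/2$, $O(n\gamma^{-1}\log(4/\gamma))$ random bits give different hash codes to any two points of different classes.*

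*Proof.* (a) For $g<h$, take a bit equal to $1$ on $K_g$ and $-1$ on $K_h$. At this bit, set $\boldsymbol\mu_g$ to $1$ and all other codewords to $-1$. Append $G-1$ constant bits, with $\boldsymbol\mu_g$ disagreeing with exactly $G-g$ of them. Up to a term independent of $g$, the distance to $\boldsymbol\mu_g$ is twice the number of $h>g$ whose bit $(g,h)$ equals $-1$. This number is zero for the true class and positive for every smaller index.

(b) Let $(w,\beta)$ be standard Gaussian. It separates $x$ from $x'$ with probability equal to the angle between $(x,1)$ and $(x',1)$ divided by $\pi$, which is at least $\|x-x'\|/(2\pi)$. The sets of $(w,\beta)$ separating a pair of points have VC dimension $O(n)$, so the $\epsilon$-net theorem [9] applies. ∎

For comparison, we record what counting gives.

**Proposition 2.** *For large $G$, some $\frac14$-separated problem in dimension $O(\log G)$ contains $G(G-1)$ samples on which every codeword hash of length $B\ge1$ has error at least $\frac12-2\sqrt{B/G}$.*

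*Proof.* Take unit vectors $c_g$ with $|\langle c_g,c_h\rangle|\le\frac1{12}$ for $g\ne h$, and independent random signs $o_{gh}=-o_{hg}$. Give class $g$ the points $(c_g+c_h,\frac38o_{gh})$ for $h\neq g$. The functional $\langle c_g-c_h,y\rangle+o_{gh}z$ is at least $\frac38$ on class $g$ and at most $-\frac38$ on class $h$. After rescaling, the convex hulls are $\frac14$-separated.

Hashes of length $B$ produce at most $4^{BG}$ labelings of these points. Each has expected error at least $\frac12$, and by Hoeffding's inequality it violates the claim with probability at most $e^{-4B(G-1)}$. A union bound over labelings and lengths finishes the proof. ∎

Our main result closes the gap between these two propositions.

**Theorem 1.** *There are absolute constants $\gamma,C>0$ such that, for every sufficiently large $G$, there exist a $\gamma$-separated problem in dimension at most $C\log G$ and a distribution $\mathcal D$ of samples $(x,g)$ with $x\in K_g$ having the following property. If $C/\log G\le\epsilon\le1$ and $B\le(1-\epsilon)\binom G2$, then*

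*(a) every codeword hash of length $B$ errs with probability at least $\epsilon^2/(100G^2)$;*

*(b) every additive decoder of length $B$ has expected hinge loss at least $\epsilon^2/100$.*

Thus the worst-case length of an error-free codeword hash is $(1+O(1/\log G))\binom G2$. On the same problems, Proposition 1(b) uses $O(\log G)$ bits.

## 3 Hard Classes

**Parameters.** Put $\theta=1/400$. For constants $\theta',k,L$ chosen below, let

$$D=\log_kG,\quad m=\lceil40D/\theta\rceil,\quad t=\lfloor(1-2\theta)D\rfloor,\quad r=\lfloor\theta'D\rfloor,\quad q=\lceil9D\rceil,$$

$$p=k^{-\theta},\quad\eta=e^{-L}/8,\quad\alpha=3k^2/L,\quad\delta=e^{-D^2/(2m)},\quad\kappa=\sum_{s\le r}\binom ms2^s.$$

Note that $3^r\le\kappa\le\min\{3^m,(2em/r)^r\}$. Choose first $\theta'\le\theta/100$ small, then a prime $k$ large, and then $L$ large, so that for all large $G$, respectively,

$$\kappa^4\le\delta^{-1/2},\qquad9^{4m}\le G^{\theta/10},\qquad2^m\alpha^r\le G^{-11}.\tag{1}$$

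These constants are absolute, so $m=\Theta(\log G)$ and $\delta=G^{-\Omega(1)}$. From now on $G$ is sufficiently large.

**Class names.** A random word in $\mathbb F_k^m$ is *$t$-wise uniform* if any $t$ of its symbols are independent and uniform. A set of words is $t$-wise uniform if its uniformly random element is.

**Lemma 1.** *There are $G$ words in $\mathbb F_k^m$, any two agreeing in at most $2D$ places, together with disjoint subsets $V,W_1,W_2$ and signs $\lambda_g\in\{-1,1\}$, such that:*

- *$|V|\ge G-6G^{1-\theta}$ and $|W_1|,|W_2|\ge G^{1-\theta}/k$;*
- *the signs split each of the three subsets into two $t$-wise uniform halves of equal size.*

*Proof.* Take a random linear map $\mathbb F_k^{\lceil D\rceil}\to\mathbb F_k^m$. Some nonzero input has an image with more than $2D$ zeros with probability at most $kG2^mk^{-2D}=o(1)$. Let $\mathcal C$ be the image of a fixed subspace of dimension $d_0=\lfloor(1-\theta)D\rfloor$. It fails to be $t$-wise uniform with probability at most $2^mk^{t-d_0}=o(1)$.

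Inside the image of the map, take two cosets of $\mathcal C$ for each of $W_1,W_2$. For $V$, take the largest even number of further cosets that keeps the total size at most $G$. Give half the cosets of each subset the sign $1$ and the rest $-1$. Add other words of the image to reach $G$. ∎

We identify the classes with these words. The pairs in $V\times W_2$, $W_1\times V$ and $W_1\times W_2$ form the three families of *helper pairs*.

**Classes.** A *position* is a pair $(i,\{a,a'\})$, where $i\in\mathbb N_m$ is its *block* and $a\ne a'$ are symbols. There are $n_0=m\binom k2$ positions. A sample is $x=(y,z)$, where $y$ has one coordinate per position and $z=(z_0,\dots,z_m)$. We also read $y$ as an antisymmetric array, with $y_{i,a,a'}=-y_{i,a',a}$ and $y_{i,a,a}=0$.

Every pair of classes gets a sign $o_{gh}=-o_{hg}$ and an index $\sigma_{gh}=\sigma_{hg}$. Put $o_{gh}=\lambda_g\lambda_h$ for helper pairs $(g,h)$, and $o_{gh}=1$ for all other pairs with $g<h$. Pairs inside $V$ get indices in $\mathbb N_m$, to be chosen in Section 5. All other indices are $0$. Define

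$$\ell_{gh}(y,z)\triangleq\frac1m\sum_iy_{i,g_i,h_i}+o_{gh}z_{\sigma_{gh}},$$

$$K_g\triangleq\{(y,z):\|y\|_\infty\le2,\ \|z\|_2\le1,\ \ell_{gh}(y,z)\ge\eta\text{ for all }h\ne g\}.$$

Since $\ell_{hg}=-\ell_{gh}$, the map $(y,z)\mapsto(y/\sqrt m,z)/(2k)$ sends these sets into the unit ball at mutual distance at least $\gamma\triangleq\eta/(2k)$. Invertible linear maps preserve our decoders, so we keep the original coordinates.

**Samples.** The *core* of two words is $Z_{gh}\triangleq\{(i,\{g_i,h_i\}):g_i\ne h_i\}$. Fix a sign vector $\tau$ whose block $i$ depends only on $\{g_i,h_i\}$, such that $\tau_{i,a,a'}=1$ whenever $a\in\{g_i,h_i\}$ and $a'\notin\{g_i,h_i\}$. For a set $Z$ of positions, let $\rho(g,h,Z)$ be the law of

$$y_j=[j\notin Z]\,\tau_j\zeta_jY_j+U_j.$$

Here all the variables are independent, $\zeta_j\in\{0,1\}$ vanishes with probability $p$, $\ln Y_j$ is uniform on $[-L,0]$, and $U_j$ is uniform on $[-\eta,\eta]$. Given two further words $g',h'$, called *decoys*, put

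$$Z_\square\triangleq Z_{gh}\cup Z_{gh'}\cup Z_{g'h}\cup Z_{g'h'}.$$

For $g,h\in V$, let $\rho_{gh}$ be the average of $\rho(g,h,Z_\square)$ over independent uniform decoys in $\mathbb F_k^m$. For all other pairs, let $\rho_{gh}=\rho(g,h,Z_{gh})$.

A *probe* is a vector $\xi=\mathbf e_0+\mathbf e_\sigma-\mathbf e_{\sigma'}$ with $1\le\sigma<\sigma'\le m$. It is *relevant* to $\{g,h\}$ if $\chi\triangleq o_{gh}\xi_{\sigma_{gh}}$ is nonzero. In that case set $x^\pm\triangleq(y,\pm2\eta\chi\xi)$.

**Lemma 2.** *For every pair and relevant probe, $y\sim\rho_{gh}$ gives $x^+\in K_g$ and $x^-\in K_h$ with probability at least $1-G^{-7}$.*

*Proof.* The norm constraints always hold. The core carries only the noise $U$, so $\ell_{gh}(x^+)\ge\eta$ and $\ell_{hg}(x^-)\ge\eta$.

Let $l$ be a third class. At least $m-4D\ge3m/4$ blocks have $l_i\notin\{g_i,h_i\}$. In such a block, the noiseless part of $y_{i,g_i,l_i}$ is at least $e^{-L}$ unless $\zeta_j=0$ or $l_i$ is a decoy symbol. These failures are independent and have probability at most $p+2/k\le2p$ each. In every block the noiseless part is nonnegative.

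More than $m/4$ failures occur with probability at most $2^m(2p)^{m/4}\le G^{-9}$. Otherwise $\ell_{gl}(x^+)\ge e^{-L}/2-3\eta=\eta$. The same holds for $\ell_{hl}(x^-)$, and we take a union bound over $l$. ∎

Draw a uniform pair, a uniform relevant probe and $y\sim\rho_{gh}$. To obtain $\mathcal D$, condition on the event of Lemma 2 and output $(x^+,g)$ or $(x^-,h)$ with equal probability.

## 4 Insights into Single Bits

Fix an additive decoder of length $B\le\binom G2$. For a probe $\xi$, put

$$S_g(y)\triangleq s_g(y,2\eta\xi)-s_g(y,-2\eta\xi),\qquad f_{gh}\triangleq S_g-S_h.$$

Then $S_g(y)=\sum_b\varphi_{g,b}(\langle u_b,y\rangle)$, where $|\varphi_{g,b}|\le2$ and $u_b$ does not depend on the probe. Moreover,

$$\chi f_{gh}(y)=(s_g-s_h)(x^+)+(s_h-s_g)(x^-).\tag{2}$$

Our goal is a lower bound on $\mathcal L\triangleq\mathbb E[1-\chi f_{gh}(y)]_+$, where the pair, the probe and $y$ are drawn as above, without conditioning.

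For a vector $u$, let $X_j=|u_j|\zeta_jY_j$. Let $\mathcal T(X)$ be the chain of at most $n_0+1$ sets $\{j:X_j>x\}$ with $x>0$. For a set $R$ of blocks, $T\setminus R$ denotes $T$ with its positions in those blocks removed. The next lemma says that a bit sees which positions are zero, but sees signs in only $r$ blocks at a time.

**Lemma 3.** *There is $M=O(\log G)$ such that, for every $u$ and every measurable $\varphi:\mathbb R\to[-2,2]$, uniformly in $g,h,Z$,*

$$\mathbb E_{\rho(g,h,Z)}\,\varphi(\langle u,y\rangle)=M\,\mathbb E_X\sum_{T_0\in\mathcal T(X)}\sum_{|R|\le r}\psi_{X,T_0,R}(g,h,Z)\,[T_0\setminus R\subseteq Z]+O(G^{-10}).$$

*Here $|\psi_{X,T_0,R}|\le1$, and this function depends only on the restrictions of $g,h,Z$ to the blocks in $R$.*

*Proof.* The case $u=0$ is trivial, so normalize $\|u\|_\infty=1$. The function $s\mapsto\mathbb E\varphi(s+\langle u,U\rangle)$ is bounded by $2$ and is $(2/\eta)$-Lipschitz. Extend it from $[-n_0,n_0]$ by reflection to period $4n_0$. By the Cauchy–Schwarz and Parseval relations, its Fourier series $\sum_\omega a_\omega e^{\mathrm i\omega s}$ satisfies $\sum_\omega|a_\omega|\le M=O(n_0/\eta)$.

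For real $s\ne0$,

$$\left|\mathbb Ee^{\mathrm isY_j}-\Pr\{|s|Y_j\le1\}\right|=\frac1L\left|\int_{|s|e^{-L}}^{|s|}\left(e^{\mathrm ix}-[x\le1]\right)\frac{dx}x\right|\le\frac3L.$$

Indeed, the integrand has modulus at most $1$ on $(0,1]$, and integration by parts bounds the remaining integral by $2$.

Put $T_\omega=\{j:|\omega|X_j>1\}$. The characteristic function at $\omega u$ of the noiseless part of $y$ factors over blocks. The factor of block $i$ is the probability that $T_\omega\subseteq Z$ within that block, plus an error $\mathcal E_i$. This error has modulus at most $\alpha$ and depends only on block $i$ of $g,h,Z$. The product is therefore

$$\sum_R\Big(\prod_{i\in R}\mathcal E_i\Big)\Pr\{T_\omega\setminus R\subseteq Z\}.$$

By (1), the sets with $|R|>r$ contribute at most $G^{-11}$. Sum over $\omega$, group the frequencies that have the same $T_\omega$ for each $X$, and take real parts. ∎

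Summing over the bits gives, for every class $l$,

$$\mathbb E_{\rho(g,h,Z)}S_l=\int\psi_l(g,h,Z)\,[T\subseteq Z]\,d\nu+O(G^{-8}).\tag{3}$$

The positive measure $\nu$ ranges over *terms* $(b,X,T_0,R)$, and $T=T_0\setminus R$. It depends on neither the class nor the probe. Given $b$ and $X$, the terms have total weight at most $M'\triangleq M(n_0+1)\kappa\le G^{\theta/5}$.

Call a term *large* if $T$ meets more than $8D$ blocks. A pair $\{g,h\}$ *matches* a large term if $T$ coincides with $Z_{gh}$ in all but at most $D$ of the blocks that $T$ meets.

**Lemma 4.** *Each bit $b$ has a pair of classes $\Pi_b$ such that*

$$\sum_{\Pi\ne\Pi_b}\nu\{\text{large terms of bit }b\text{ matched by }\Pi\}\le2\delta M'.$$

*Proof.* Let $\mathcal F_\Pi$ be the event that some set $\{j:X_j>x\}$ contains at least $7D$ positions of the core $Z_\Pi$, and has positions outside $Z_\Pi$ in at most $2D$ blocks. Since $r\le D$, every term matched by $\Pi$ has $X\in\mathcal F_\Pi$.

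The cores of distinct pairs $\Pi,\Pi'$ share at most $4D$ positions. This is because, at a shared position, a fixed word of $\Pi\setminus\Pi'$ agrees with one of the two words of $\Pi'$.

Suppose $X\in\mathcal F_\Pi$ and $X'\in\mathcal F_{\Pi'}$, with thresholds $x\ge x'$, say. Consider the positions of $Z_\Pi$ where $X>x$. If $X=X'$ on the block of such a position, then $X'>x'$ there as well, which can happen in at most $4D+2D$ blocks. Hence $X$ and $X'$ differ in at least $D$ blocks. In particular, the events are disjoint.

The blocks of $X$ are independent. Apply McDiarmid's inequality [10] to the number of blocks that must be changed to reach a given set. It shows that, of two sets at distance at least $D$, one has probability at most $\delta$.

Now list the pairs, and let $\Pi_b$ be the first at which the running sum of $\Pr\mathcal F_\Pi$ exceeds $\delta$. If there is none, any pair will do. The earlier events have total probability at most $\delta$ by definition. So do the later ones, by the preceding paragraph. ∎

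## 5 Lower Bound on the Code Length

For a fixed probe, consider the matrix $v_{gh}\triangleq\mathbb E_{\rho_{gh}}f_{gh}$ on $V\times V$. We show that it has a short approximate description outside the pairs $\Pi_b$. The starting point is the identity $f_{gh}-f_{g\bar h}-f_{\bar gh}+f_{\bar g\bar h}=0$, which expresses a pair inside $V$ through three helper pairs.

We use three familiar tools: cancellation against low-degree functions [11], low-degree truncation of a planted distribution [12], and Maurey's sampling argument [13].

**First step: the helper pairs.**

**Lemma 5.** *If $\mathcal L\le1$, then for every probe, the average of $\mathbb E_{\rho_{gh}}|f_{gh}|$ over each family of helper pairs is at most $G^{5\theta}$.*

*Proof.* For helper pairs $\chi=\lambda_g\lambda_h$, and $|f|\le\chi f+2[1-\chi f]_+$. Each family has at least $G^{2-2\theta}/k^2$ pairs and there are fewer than $m^2$ probes. So the second summand has average at most $2k^2m^2G^{2\theta}$.

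For the first summand, consider a term of $S_g$ in (3); the terms of $S_h$ are symmetric. If $T$ meets at most $t-r$ blocks, the term depends on at most $t$ symbols of $h$. Its average against $\lambda_h$ then vanishes by Lemma 1. Otherwise $T\subseteq Z_{gh}$ for at most a fraction $(2/k^2)^{t-r}$ of the family. The average of $\chi f$ is thus at most

$$2BM'2^mk^{-2(t-r)}+O(G^{-8})\le G^{4.5\theta}.\qquad∎$$

**Second step: transfer to the helper pairs.** The four functions in the identity are observed under different distributions, and we connect these by interpolation.

For a function $F$ on subsets of $\mathbb N_m$, let $\hat F(I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}F(J)$. Define coefficients $c_J^s$ by

$$\sum_{|I|\le s}\hat F(I)=\sum_{|J|\le s}c_J^sF(J).\tag{4}$$

Then $\sum_J|c_J^r|\le\kappa$ and $\sum_J|c_J^q|\le3^m$. Möbius inversion gives two facts.

- **(I1)** If $F(J)$ depends only on the intersection of $J$ with a fixed set of at most $s$ blocks, then (4) equals $F(\mathbb N_m)$.
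- **(I2)** If $F(J)=\psi(J\cap R)[J\supseteq J_0]$, with $|\psi|\le1$, $|R|\le r$ and $J_0\cap R=\emptyset$, then (4) has modulus at most $3^r\le\kappa$. Indeed, $\hat F(I)=\hat\psi(I\cap R)[I\setminus R=J_0]$.

For $g\in V$, define two signed averages over a class $\bar g$ and a decoy $g'$.

- Under $\mathsf A_0$, we have $\bar g=g$ and $g'$ is uniform.
- $\mathsf A_1=\sum_{|I|\le r}c_I^r\mathbb E_I$. Under $\mathbb E_I$, the class $\bar g$ is uniform among the words of $W_1$ that agree with $g$ on $I$. The decoy $g'$ equals $\bar g$ outside $I$ and has independent uniform symbols on $I$.

In both cases $\bar g$ takes its symbols from $g$ on $I$ and from $g'$ elsewhere, where $I=\mathbb N_m$ for $\mathsf A_0$. Given $g$, the decoy is $(t-r)$-wise uniform. Define $\mathsf A'_0,\mathsf A'_1$ in the same way for $h,\bar h,h'$, using $W_2$ and sets $J$.

Let $Z^Q$ equal $Z_\square$ in the blocks of $Q$ and $Z_{\bar g\bar h}$ elsewhere, and note that $Z_{\bar g\bar h}\subseteq Z_\square$. We have $v_{gh}=\mathsf A_0\mathsf A'_0\,\mathbb E_{\rho(\bar g,\bar h,Z_\square)}f_{\bar g\bar h}$, which we also denote by $v_{gh}^{00}$. For $(\iota,\jmath)\ne(0,0)$, put

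$$v_{gh}^{\iota\jmath}\triangleq\mathsf A_\iota\mathsf A'_\jmath\sum_{|Q|\le q}c_Q^q\,\mathbb E_{\rho(\bar g,\bar h,Z^Q)}f_{\bar g\bar h}.$$

A *cylinder* $C$ is the indicator that a word has prescribed symbols in certain blocks, and $|C|$ is the number of those blocks. Let $\mathcal U$ be spanned by the matrices that are supported on one row or one column and equal there to a cylinder with $|C|\le t+2r$. There are at most $2G2^mk^{t+2r}\le G^{2-\theta}$ such generators.

**Lemma 6.** *There is an absolute $c\in(0,\theta]$ such that $v^{00}-v^{01}-v^{10}+v^{11}$ is within $\ell_1$ distance $G^{2-c}$ of $\mathcal U$, when the entries of the pairs $\Pi_1,\dots,\Pi_B$ are ignored.*

*Proof.* By symmetry, it suffices to treat the contribution of $S_{\bar g}$. Substitute (3). Its error is multiplied by at most $\kappa^23^m$ and is negligible. Fix a term and fix $\iota,\jmath,I,J$. The quantity being averaged is

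$$\Gamma=\sum_Qc_Q^q\,\psi_{\bar g}(\bar g,\bar h,Z^Q)[T\subseteq Z^Q],$$

or $\Gamma=\psi_{\bar g}(\bar g,\bar h,Z_\square)[T\subseteq Z_\square]$ in the case of $v^{00}$. It vanishes unless $T\subseteq Z_\square$, and $|\Gamma|\le\kappa$ by (I2).

We may assume that $T$ mentions at most four symbols in each block, since otherwise $\Gamma=0$. In each block met by $T$, distinguish cases according to which mentioned symbol, if any, each of $g,g',h,h'$ shows. Discard the cases with $T\not\subseteq Z_\square$. Write the indicator of "none" as one minus at most four symbol indicators. This expresses $\Gamma$ as a sum of at most $9^{4m}$ *pieces*

$$\psi'\,C_1(g)\,C_2(g')\,C_3(h)\,C_4(h').\tag{5}$$

Here $|\psi'|\le\kappa$, and $\psi'$ depends only on the class $\bar g$ and on the symbols of the four words in $R$. Every block met by $T$ is constrained by $C_1$ or $C_2$, and also by $C_3$ or $C_4$.

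Averaging over the decoys turns each piece into a matrix. If $|C_3|\le t$, this matrix lies in $\mathcal U$, since each row depends on $h$ only through $C_3$, $R$ and, when $\jmath=1$, $J$. Call a matrix *negligible* if its mean absolute entry is at most $2\kappa k^{-3t+3r}$.

*Terms that are not large.* The summand in $\Gamma$ depends on $Q$ through at most $8D+r\le q$ blocks. By (I1), $\Gamma=\psi_{\bar g}(\bar g,\bar h,Z_\square)[T\subseteq Z_\square]$ in all four cases. Denote this function of the four words by $\Gamma_J$. It depends on $J$ only through $J\cap R$, so (I1) gives $\Gamma_{\mathbb N_m}=\sum_Jc_J^r\Gamma_J$. The difference between $\jmath=0$ and $\jmath=1$ is therefore

$$\sum_Jc_J^r\,(\mathbb E_{\rm uniform}-\mathbb E_J)\,\Gamma_J,$$

with both expectations taken over $h'$.

Pieces with $|C_3|\le t$ again contribute to $\mathcal U$, so consider one with $|C_3|>t$. The two expectations of $\psi'C_4(h')$ coincide if $|C_4|\le t-2r$. Otherwise both have modulus at most $\kappa k^{-(t-2r)}$. The mean of $C_3(h)$ is at most $k^{-t}$. Since $|C_1|+|C_2|>t$, the mean of $C_1(g)C_2(g')$ is at most $k^{-(t-r)}$. The contribution is negligible.

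*Large terms.* Here we treat each $v^{\iota\jmath}$ separately. First take a piece with $|C_2|+|C_4|>D$. Averaging over the decoys bounds its entries by $\kappa k^{-(t-r)}C_1(g)C_3(h)$. There are four cases.

- If $|C_3|\le t$, the matrix lies in $\mathcal U$.
- If $|C_1|>t$ and $|C_3|>t$, it is negligible.
- If $|C_1|\le t$ and $\iota=0$, then $|C_2|>7D$ and $g'$ is uniform, so it is negligible.
- If $|C_1|\le t$ and $\iota=1$, each column depends on $g$ only through $C_1$, $R$ and $I$, so it lies in $\mathcal U$.

All these pieces together contribute at most $9^{4m}\kappa k^{-(t-r)}\le1$ to each entry. Since $|\Gamma|\le\kappa$, the sum of the remaining pieces has entries bounded by $\kappa+1$.

Each remaining piece vanishes unless $\{g,h\}$ matches the term. To see this, take a block met by $T$ that is constrained by neither $C_2$ nor $C_4$. The piece comes from a case in which neither decoy shows a mentioned symbol there. So $T$ has a single position in that block, and $C_1,C_3$ force it to be the position of $Z_{gh}$. At most $D$ blocks escape this argument.

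Finally, sum over $I,J$ and integrate over the terms. The negligible matrices have total $\ell_1$ norm

$$O\left(G^2BM'\kappa^39^{4m}k^{-3t+3r}\right)\le G^{1+7\theta}.$$

By Lemma 4 and (1), the matched entries outside the pairs $\Pi_b$ contribute $O(B\kappa^3\delta M')=O(G^2\delta^{1/2}\log^2G)$. ∎

**Third step: compression.**

**Lemma 7.** *There is a dictionary of $G^{O(1)}$ matrices, independent of the decoder and of the indices $\sigma$, with the following property. If $\mathcal L\le1$, each of $v^{01},v^{10},v^{11}$ is within $\ell_1$ distance $G^{2-\theta}$ of a linear combination of at most $2G^{3/2}$ of them.*

*Proof.* The law $\rho(\bar g,\bar h,Z^Q)$ arises from $\rho_{\bar g\bar h}$ by conditioning at most $3q$ of the $\zeta_j$ to vanish. Conditioning a word of $W_1$ or $W_2$ on at most $r$ symbols multiplies probabilities by at most $k^r$. Hence

$$v_{gh}^{01}=\mathbb E_{\bar h\in W_2}\,\mathbb E_{\rho_{g\bar h}}\big\{f_{g\bar h}(y)\,\Theta_{gh}(\bar h,\zeta)\big\},\qquad|\Theta|\le\kappa^2k^{2r}3^mp^{-3q}\le G^{28\theta},$$

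where $\Theta$ depends only on the construction of Lemma 1 and the parameters.

Put in the dictionary, for each $(g,\bar h,\zeta)$, the matrix supported on row $g$ with entries $\Theta_{gh}(\bar h,\zeta)$. There are $2^{n_0}=G^{O(1)}$ values of $\zeta$. Row $g$ of $v^{01}$ is a signed combination of these rows with total absolute weight at most $\Lambda_g=\mathbb E_{\bar h}\mathbb E|f_{g\bar h}|$.

Sample $\lceil G^{1/2}\rceil$ of the rows independently, in proportion to their absolute weights. The resulting unbiased estimate has standard deviation at most $\Lambda_gG^{28\theta-1/4}$ in each entry. By Lemma 5, some outcome has total error at most $G^{2+33\theta-1/4}\le G^{2-\theta}$.

For $v^{10}$, use columns. For $v^{11}$, use rows and sample $(\bar g,\bar h,\zeta)$. The same bound on $\Theta$ holds in both cases. ∎

**Proof of Theorem 1.** Add the generators of $\mathcal U$ to the dictionary. Call a matrix *simple* if it combines at most $N=2G^{2-\theta}$ dictionary elements. By Lemmas 6 and 7, if $\mathcal L\le1$, then for each probe the matrix $v$ is within $\ell_1$ distance $4G^{2-c}$ of a simple matrix, outside the pairs $\Pi_b$. Those pairs do not depend on the probe.

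By Sauer's lemma, a subspace of dimension at most $N$ has at most $(G^2+1)^N$ patterns of positive entries. So there are $\exp(O(m^2N\log G))$ ways to assign to every probe the pattern of a simple matrix.

Such an assignment defines a tournament on $\mathbb N_m$ for every pair $g<h$ in $V$. Namely, $\sigma$ beats $\sigma'>\sigma$ exactly when entry $(g,h)$ is positive for the probe $\mathbf e_0+\mathbf e_\sigma-\mathbf e_{\sigma'}$. In any tournament, at most $2l$ players have fewer than $l$ defeats.

Now choose the indices $\sigma_{gh}$ inside $V$ independently and uniformly, and write $P=\binom G2$. Fix an assignment and $l\in\mathbb N_m$. By Hoeffding's inequality, the probability that more than $(2l+1)P/m$ pairs have an index with fewer than $l$ defeats is at most $e^{-2P/m^2}$. By a union bound, some choice of indices avoids this event for all assignments and all $l$. Fix that choice, which completes the construction.

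Let $\epsilon\ge12/m$, which holds if $C$ is large, and let $B\le(1-\epsilon)P$. We claim that

$$\mathcal L\ge\epsilon^2/48.\tag{6}$$

We may assume $\mathcal L\le1$. Take the assignment given by the simple approximations above, and put $l=\lceil\epsilon m/8\rceil$. Discard:

- the $O(G^{2-\theta})$ pairs not inside $V$;
- the at most $(1-\epsilon)P$ pairs $\Pi_b$;
- the $O(m^2G^{2-c})$ further pairs where some approximation errs by more than $1/2$;
- the at most $\epsilon P/2$ pairs whose index has fewer than $l$ defeats.

At least $\epsilon P/3$ pairs remain. For each of them, defeats account for at least a fraction $\epsilon/8$ of the $m-1$ relevant probes. On such a probe $\chi v_{gh}\le1/2$, so $\mathbb E[1-\chi f_{gh}]_+\ge1/2$. This proves (6).

Since $|f_{gh}|\le2G^2$, conditioning on the event of Lemma 2 leaves an expectation of at least $\epsilon^2/50$. By (2), the hinge losses of $(x^+,g)$ and $(x^-,h)$ add up to at least $[1-\chi f_{gh}]_+$. This gives (b).

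For a codeword hash that classifies both points correctly, the two summands in (2) are nonnegative integers. They cannot both vanish, because ties are broken by a fixed order. So $[1-\chi f_{gh}]_+$ is zero in that case, and it is always at most $1+2B\le G^2$. This gives (a). ∎

The bound also holds on a finite training set. Codeword hashes of length at most $G^2$ induce $e^{O(G^3)}$ labelings of $2G^6$ points. By Theorem 1(a) and the usual double-sampling bound [9], with high probability no hash of length at most $(1-C/\log G)\binom G2$ fits $G^6$ samples from $\mathcal D$.

The same length is then necessary for ranking that set perfectly by Hamming distance, however the linear bits are trained. Indeed, if every sample is strictly closer to all samples of its class than to all others, the hash codes of one sample per class are error-free codewords.

## 6 Conclusions

For classes that are pairwise separable with a margin, jointly learning the codewords and the linear bits saves only a vanishing fraction of the all-pairs length in the worst case. A guarantee of short codes therefore needs stronger assumptions on the classes, a richer feature space, or a different decoding rule.

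The result has three limitations. The margin in Theorem 1 is absolute but extremely small, so the theorem is asymptotic. The proof requires bounded contributions from the bits, and so does not cover unbounded real codewords. Finally, at quadratic length it gives constant hinge loss but only inverse polynomial classification error. Constant classification error is proved here only for lengths up to order $G$, in Proposition 2, and the optimal length for a fixed error rate remains open.
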